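# Constraints as Data: An Elementary Proof of Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaeger proposed a maximum likelihood rule for inferring a probability distribution from randomly observed linear constraints. His main theorem says that the rule is consistent even when its likelihood is misspecified. It assumes at least three states, a strictly positive true distribution, and a source of constraints that has the symmetries of the model and produces every type of proper constraint. We prove this theorem, including the eventual uniqueness of the selected distribution, from one algebraic inequality and the law of large numbers for finitely many bounded variables. No uniform convergence theorem and no theory of estimators is used. We also give a short direct proof of Jaeger's representation theorem, again for at least three states.

## 1 Introduction

Information about a probability distribution on a finite domain often comes as a list of linear inequalities. Jaeger [2001] regards such a list as a random sample whose law depends on the unknown distribution $p$. He postulates a Laplace-type model for this law and selects the distribution of greatest likelihood. His main result (Theorem 4.2, there and here) is that the selected distribution converges to $p$ almost surely for every sufficiently rich source with the same symmetries as the model.

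In logarithmic coordinates the rule minimizes a sum of distances, and so resembles a spatial median. Two examples show why the theorem is not quite a statement about spatial medians.

**Example 1.1** In an election with three candidates we learn that the first got at most twice as many votes as the second: $p_1-2p_2\le 0$. The likelihood this report gives to a distribution $q$ depends only on $q_1/q_2$. Its term in the sum is therefore a multiple of the distance to a line, not to a point.

**Example 1.2** An informant picks a type of constraint at random, and then always reports the constraint of that type which the model considers most likely under $p$. The theorem covers this source. But all reports that involve every state now yield the same point, so the usual criterion for a unique median, that the data are not collinear, is unavailable.

The source may also have arbitrarily heavy tails, so the expected log-likelihood need not be finite.

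Jaeger [2001] omits the proof and indicates that it follows the proof of a general robustness theorem. The classical theorem of this kind is due to Huber [1967]. The shortest route we know in the literature is through convex M-estimation [Haberman, 1989; Niemiro, 1992; Hjort and Pollard, 1993; Brunel, 2025]. It has four stages:

1. Show that the expected, recentered criterion has a unique minimizer.
2. Apply the law of large numbers at a dense set of parameters.
3. Upgrade this to uniform convergence on compact sets.
4. Use convexity to confine the sample minimizers to a small ball.

Uniqueness of the sample minimizer then still needs an argument, which must cover Example 1.2.

We replace this route by one inequality, obtained by factoring a difference of squares. It bounds the criterion from below at all parameters simultaneously, and it involves the sample only through the averages of a bounded vector and a bounded quadratic form. By symmetry the first has mean zero and the second has positive definite mean. The same inequality settles Example 1.2 and gives a rate of convergence.

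The ingredients have relatives in work on the spatial median. Growth bounds of a similar shape, centered at a minimizer, are proved by Minsker and Strawn [2023, Theorem 2.3] and Schötz [2023, Theorem 6.15]. Cantarella *et al.* [2018] locate a median from the gradient and Hessian at a reference point. The uniqueness argument for non-collinear data is classical [Kemperman, 1987; Milasevic and Ducharme, 1987]. Guillot *et al.* [2026] study a recursive median estimator with missing coordinates, a situation close to Example 1.1, under a non-collinearity assumption. We use none of these results.

Sections 2 and 3 recall Jaeger's definitions, and Section 4 proves the main theorem. Section 3 also proves his representation theorem, which Section 4 does not need.

## 2 The Space of Constraints

Let $\Delta^n$ be the set of probability vectors in $\mathbb R^n$, let $\operatorname{int}\Delta^n$ be the set of strictly positive ones, and let $u=(1/n,\dots,1/n)$. All norms are Euclidean. A *constraint* is a point $s$ of the unit sphere $S^{n-1}$, read as the inequality $\langle s,p\rangle\le0$.

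**Definition 2.1** For $\zeta\in\{-1,0,1\}^n$, the *sector* $S^\zeta$ consists of the constraints $s$ with $\operatorname{sign}(s_i)=\zeta_i$ for all $i$. A constraint, or its sector, is *proper* if it has both a positive and a negative coordinate. We call it *full* if it has no zero coordinate.

Permutations $\pi$ act on vectors and sign vectors by permuting coordinates.

## 3 Equivariance

**Definition 3.1** For $r\in(0,\infty)^n$ put
$$
g_r(s)=\frac{(r_1s_1,\dots,r_ns_n)}{\|(r_1s_1,\dots,r_ns_n)\|},\qquad
\bar g_r(p)=\frac{(p_1/r_1,\dots,p_n/r_n)}{\sum_i p_i/r_i}.
$$
A family $(F_p)_{p\in\operatorname{int}\Delta^n}$ of distributions on constraints is *$G$-invariant* if $g_r$ carries $F_p$ to $F_{\bar g_r(p)}$ for all $r$ and $p$.

Since $\bar g_p(p)=u$, in such a family
$$
s\text{ has law }F_p\quad\Longrightarrow\quad g_p(s)\text{ has law }F_u. \tag{1}
$$

Jaeger motivates the maps $g_r$ by a characterization. Write $H(s)=\{v\in\mathbb R^n:\langle s,v\rangle\le0\}$. A map $g:S^{n-1}\to S^{n-1}$ *preserves sectors* if it maps each sector bijectively onto itself. It is *globally implication preserving* if, for all $k$ and all constraints $s,s_1,\dots,s_k$,
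$$
\bigcap_{i=1}^k H(s_i)\subseteq H(s)\iff \bigcap_{i=1}^k H(g(s_i))\subseteq H(g(s)).
$$

**Theorem 3.2** [Jaeger, 2001] Let $n\ge3$. The maps with both properties are exactly the maps $g_r$.

Jaeger [2001] reduces this to a theorem of projective geometry; see also [Jaeger, 2003]. We need only the classical idea of expressing addition by incidence, as in [Artin, 1957, Chapter II].

**Proof.** The map $g_r$ is a bijection that keeps signs, and $H(g_r(s))$ is the image of $H(s)$ under the bijection $v\mapsto(v_i/r_i)_i$. So $g_r$ has both properties.

Conversely, let $g$ have both properties. Identify nonzero vectors with their positive multiples. After composing with some $g_r$ we may assume that $g$ fixes $(1,\dots,1)$, and we must show that $g$ is the identity. It fixes each coordinate vector $\pm e_i$, since that vector forms a sector by itself. Moreover,
$$
a\text{ is a nonnegative combination of }b_1,\dots,b_k\ \Longrightarrow\ g(a)\in\operatorname{span}\{g(b_1),\dots,g(b_k)\}. \tag{2}
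$$
Indeed, $\bigcap H(b_i)\subseteq H(a)$. So if $v$ is orthogonal to all $g(b_i)$, then both $v$ and $-v$ lie in $H(g(a))$, and $v$ is orthogonal to $g(a)$.

For $i\ne j$, define a sign-preserving function $f_{ij}:\mathbb R\to\mathbb R$ by $g(e_j+\lambda e_i)=e_j+f_{ij}(\lambda)e_i$. A vector $a$ with $a_j=1$ is a nonnegative combination of $e_j+a_ie_i$ and the $\pm e_k$ with $k\ne i,j$. By (2),
$$
g(a)_i/g(a)_j=f_{ij}(a_i)\qquad\text{whenever }a_j=1. \tag{3}
$$
In particular $f_{ij}(1)=1$.

Take distinct $i,j,k$ and put $a=(e_j+\lambda e_i)+(e_k+\mu e_i)$. By (3), $g(a)=e_j+e_k+f_{ij}(\lambda+\mu)e_i$. Comparing coefficients in (2) gives
$$
f_{ij}(\lambda+\mu)=f_{ij}(\lambda)+f_{ik}(\mu).
$$
Setting $\lambda=0$ gives $f_{ik}=f_{ij}$, so $f_{ij}$ is additive. It therefore fixes the rationals and, as it preserves signs, is increasing. Hence it is the identity. By (3), $g$ fixes every vector with a positive coordinate.

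Finally, let $a$ be a unit vector with no positive coordinate. For $j=2,3$ it is the midpoint of the two fixed vectors $a\pm2(e_1-e_j)$, so $g(a)\in\operatorname{span}\{a,e_1-e_j\}$. The vectors $a$, $e_1-e_2$, $e_1-e_3$ are independent, because $a$ has nonzero coordinate sum. So $g(a)\in\mathbb Ra$, and $g(a)=a$ by sector preservation. ∎

## 4 Robust Estimation

**Definition 4.1** For $s,s'$ in a proper sector $S^\zeta$, with $I=\{i:\zeta_i\ne0\}$, put
$$
d^\zeta(s,s')=\Big(\sum_{i,j\in I}\log^2\frac{s'_is_j}{s'_js_i}\Big)^{1/2}.
$$
Fix any reference constraints $m(\zeta)\in S^\zeta$ with $m(\pi\zeta)=\pi m(\zeta)$ for all permutations $\pi$. For $s\in S^\zeta$ and $q\in\operatorname{int}\Delta^n$ put
$$
l_u(s)=\exp\big(-d^\zeta(s,m(\zeta))\big),\qquad l_q(s)=l_u(g_q(s)).
$$
Then $\mathit{sel}_{ml}(s_1,\dots,s_N)$ is the set of $q\in\operatorname{int}\Delta^n$ that maximize $\prod_{k=1}^N l_q(s_k)$.

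This is Jaeger's rule. The condition on $m$ is equivalent to his requirement that $l_u$ be permutation invariant, because $m(\zeta)$ is the unique maximizer of $l_u$ on $S^\zeta$. The formula for $l_q$ is the case $r=q$ of his invariance condition $l_q(s)=l_{\bar g_r(q)}(g_r(s))$.

**Theorem 4.2** [Jaeger, 2001] Let $n\ge3$, and let $(F_p)_p$ be a $G$-invariant family of distributions on proper constraints. Suppose that $F_u$ is permutation invariant and gives positive probability to every proper sector. Let $p\in\operatorname{int}\Delta^n$, and let $s_1,s_2,\dots$ be independent with law $F_p$. Then, with probability one, $\mathit{sel}_{ml}(s_1,\dots,s_N)$ consists of a single point $\hat p_N$ for all large $N$, and $\hat p_N\to p$.

We need two observations. Write $a^\circ=a/\|a\|$ for $a\neq0$, put $0^\circ=0$, and let $V=\{\theta\in\mathbb R^n:\sum_i\theta_i=0\}$.

**Lemma 4.3** For all $a,b\in\mathbb R^n$,
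$$
\|a+b\|-\|a\|\ \ge\ \langle a^\circ,b\rangle+\frac{\|b\|^2-\langle a^\circ,b\rangle^2}{2(1+\|a\|)(1+\|b\|)}.
$$

**Proof.** Put $\alpha=\|a+b\|$ and $\beta=\langle a^\circ,a+b\rangle=\|a\|+\langle a^\circ,b\rangle$. Then $\beta\le\alpha\le(1+\|a\|)(1+\|b\|)$, so
$$
\|b\|^2-\langle a^\circ,b\rangle^2=\alpha^2-\beta^2\le2(1+\|a\|)(1+\|b\|)(\alpha-\beta).\qquad∎
$$

**Lemma 4.4** For $n\ge3$, a nonempty permutation invariant set $K\subseteq V$ either equals $\{0\}$ or contains three non-collinear points.

**Proof.** A nonzero $v\in K$ is not constant, so there are distinct $i,j,k$ with $v_i\ne v_j$ and $v_i\ne v_k$. The transpositions $(i\,j)$ and $(i\,k)$ move $v$ by nonzero multiples of the independent vectors $e_i-e_j$ and $e_i-e_k$. ∎

**Proof of Theorem 4.2.**

*Coordinates.* Let $s$ have law $F_p$ and put $t=g_p(s)$, which has law $F_u$ by (1). Let $\zeta$ be the sign vector of $t$, and let $I=\{i:\zeta_i\neq0\}$. Let $A$ be $\sqrt{|I|/n}$ times the orthogonal projection of $\mathbb R^n$ onto the vectors of $V$ that vanish outside $I$. With $\bar z$ the mean of $z$ over $I$,
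$$
\sum_{i,j\in I}(z_i-z_j)^2=2|I|\sum_{i\in I}(z_i-\bar z)^2=2n\|Az\|^2.
$$
The map $A$ is symmetric, has norm at most $1$, and is the identity on $V$ when $t$ is full. Put $y=Ax\in V$, where $x_i=\log(t_i/m(\zeta)_i)$ for $i\in I$ and $x_i=0$ otherwise.

Parametrize $\operatorname{int}\Delta^n$ by $\theta\in V$ through $q_i\propto p_ie^{\theta_i}$. This is a continuous bijection that takes $0$ to $p$. Since $g_q(s)_i\propto t_ie^{\theta_i}$, the identity above with $z=x+\theta$ gives $-\log l_q(s)=\sqrt{2n}\,\|y+A\theta\|$. Let a subscript $k$ mark the quantities formed from $s_k$. Then $\mathit{sel}_{ml}(s_1,\dots,s_N)$ corresponds to the set of minimizers on $V$ of
$$
\Phi_N(\theta)=\frac1N\sum_{k=1}^N\big(\|y_k+A_k\theta\|-\|y_k\|\big).
$$
Lemma 4.3 and $\|A\theta\|\le\|\theta\|$ give
$$
\|y+A\theta\|-\|y\|\ \ge\ \langle w,\theta\rangle+\frac{Q(\theta)}{1+\|\theta\|}, \tag{4}
$$
where
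$$
w=Ay^\circ\in V,\qquad Q(\theta)=\frac{\|A\theta\|^2-\langle y^\circ,A\theta\rangle^2}{2(1+\|y\|)}.
$$
Here $\|w\|\le1$, and $Q$ is a quadratic form with $0\le Q(\theta)\le\|\theta\|^2$.

*Symmetry.* Permuting the coordinates of $t$ preserves its law. It also permutes the coordinates of $y$ and $w$ in the same way, because $m(\pi\zeta)=\pi m(\zeta)$. Hence $\mathbb Ew$ is a vector in $V$ with equal coordinates, so $\mathbb Ew=0$.

The constraint $t$ is full with positive probability. Let $K$ be the support of the law of $y$ conditional on this event. It is permutation invariant, so Lemma 4.4 applies.

Suppose that $\mathbb EQ(\theta)=0$ for some nonzero $\theta\in V$. Then almost every full $t$ has $|\langle y^\circ,\theta\rangle|=\|\theta\|$, so that $y$ is a nonzero multiple of $\theta$. Neither alternative of Lemma 4.4 allows this. Thus $\mathbb EQ$ is positive definite on $V$, say $\mathbb EQ(\theta)\ge2c\|\theta\|^2$ with $c>0$.

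*Convergence.* Apply the strong law of large numbers to the coordinates of $w$ and the coefficients of $Q$. Almost surely $\varepsilon_N:=\|\frac1N\sum_k w_k\|\to0$, and for all large $N$ we have $\frac1N\sum_kQ_k(\theta)\ge c\|\theta\|^2$ throughout $V$. Averaging (4) then gives
$$
\Phi_N(\theta)\ \ge\ \|\theta\|\Big(\frac{c\|\theta\|}{1+\|\theta\|}-\varepsilon_N\Big)\qquad(\theta\in V).
$$
Once $\varepsilon_N<c$, every $\theta$ with $\Phi_N(\theta)\le\Phi_N(0)=0$ therefore satisfies
$$
\|\theta\|\le\frac{\varepsilon_N}{c-\varepsilon_N}. \tag{5}
$$
So the continuous function $\Phi_N$ attains its minimum, and all its minimizers lie in a ball that shrinks to $0$.

*Uniqueness.* Suppose first that $K=\{0\}$. Almost surely each full $t_k$ has $y_k=w_k=0$, and its term in $\Phi_N$ is $\|\theta\|$. By (4), every other term is at least $\langle w_k,\theta\rangle$. Hence $\Phi_N(\theta)\ge(\rho_N-\varepsilon_N)\|\theta\|$, where $\rho_N$ is the fraction of full constraints in the sample. Almost surely $\rho_N$ has a positive limit, so $0$ is eventually the only minimizer.

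Otherwise, take open balls around three non-collinear points of $K$, so small that no line meets all three. Almost surely, for large $N$, each ball contains some $y_k$ with $t_k$ full and $k\le N$. Suppose that $\theta\ne\theta'$ both minimize $\Phi_N$. Their midpoint does no better, so for every $k\le N$ the triangle inequality for $y_k+A_k\theta$ and $y_k+A_k\theta'$ is an equality. For full $t_k$ this makes $y_k+\theta$ and $y_k+\theta'$ linearly dependent, so $y_k$ lies on the line $-\theta+\mathbb R(\theta'-\theta)$. That line meets all three balls, a contradiction. ∎

The proof gives two additions. First, the hypothesis on sectors was used only to ensure that full constraints have positive probability. Second, $\mathbb E\varepsilon_N^2\le1/N$, because the $w_k$ are independent, centered and of norm at most $1$. Since $q$ is a smooth function of $\theta$, (5) shows that $\sqrt N\,\|\hat p_N-p\|$ is bounded in probability as $N\to\infty$.

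## 5 Conclusion

Under the hypotheses of Theorem 4.2, the error of Jaeger's rule is eventually at most a constant times the length of an average of bounded vectors, and permutation symmetry makes the mean of these vectors zero. This is why the tails and atoms of the true source do not affect consistency. The constant $c$, and the sample size from which (5) holds, do depend on the source. The behavior of the rule on small samples, a question Jaeger raises, is not addressed here.
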